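# The Eigenbasis Is Not the Best Basis: Scaling Laws of SignSGD over All Coordinate Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate-wise optimizers depend on the basis in which they are run, and the Hessian eigenbasis is usually regarded as ideal. In linear regression with relative difficulty $s$ and capacity exponent $\beta>2$, constant-step SignSGD in that basis raises the data-scaling exponent of SGD from $s/(s+1)$ to $2s/(2s+1)$. We determine which exponents the other bases produce. Over all orthonormal bases in which the loss is $\ell_\infty$-smooth, they form exactly the interval

$$\left[\frac{\min\{s,1\}}{\min\{s,1\}+2},\ \frac{s\beta}{s\beta+1}\right].$$

The interval is the same whether one tunes a constant learning rate or arbitrary learning-rate and batch-size schedules. At its upper end, a single basis gives constant-step SignSGD the minimax exponent for every task difficulty. At its lower end, a block-diagonal Hessian makes SignSGD polynomially worse than SGD under every schedule. With $D$ samples and $d$ parameters, we also obtain matching bounds for the best basis in the constant-step scaling regime. They reveal a phase in which the risk depends only on $D\sqrt d$. All proofs concern the discrete nonlinear iteration.

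## 1 Introduction

Rotating the parameters of a model leaves SGD unchanged, but it changes Adam and SignSGD. In an orthonormal basis $Q$, SignSGD (Bernstein et al., 2018) reads

$$\theta_{k+1}=\theta_k-\eta_k\,Q\,\mathrm{sgn}(Q^\top g_k).$$

Li et al. (2026) explain its advantage through a scaling law. When $Q$ diagonalizes the Hessian $H$, Hessian-aligned noise turns the spectrum $\lambda_j$ into $\sqrt{\lambda_j}$ and doubles the signal-learning exponent. They regard the diagonal case as an idealization of the block-diagonal Hessians seen in practice. Wang et al. (2026) extend this law to learning-rate schedules through an SDE model and find that SignSGD never scales worse than SGD.

There are good reasons to expect the eigenbasis to be optimal. It minimizes both the $\ell_\infty$-smoothness constant and the sum of coordinate noise levels, which are central to convergence bounds (Bernstein et al., 2018; Balles et al., 2020). SOAP (Vyas et al., 2025) is designed to approximate it.

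Work beyond the diagonal case studies a given basis. Xiao et al. (2025) identify the effective preconditioner $\mathrm{diag}(H)^{-1/2}$ in a high-dimensional limit. Kim et al. (2026) derive scaling laws for Gaussian-sketched features through an ODE approximation. Xie et al. (2025) and Singh (2026) document the sensitivity of Adam to rotations. To our knowledge, the **extremal problem** has remained open: for a fixed learning task, how good and how bad can the scaling exponent be? We solve it in the model of Li et al. (2026), without their diagonal and attractivity assumptions.

## 2 Setup and Main Results

**Notation.** Constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on Assumption 2.1. In Appendix B they may also depend on the basis constructed there. We write $\|x\|_A^2=\langle x,Ax\rangle$.

**Feature-space linear regression.** The excess risk is $\mathcal L(\theta)=\frac12\|w\|^2$, where $w=H^{1/2}(\theta-\theta^*)$. The covariance $H$ has eigenpairs $(\lambda_j,u_j)_{j\le d}$, with $d\le\infty$. Training starts at $\theta_0=0$. As in Li et al. (2026), the gradient noise at batch size $B$ is $\mathcal N(0,H/B)$.

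**Assumption 2.1** (Power laws). For some $\alpha,\beta>1$, we have $1=\lambda_1\ge\lambda_2\ge\cdots$ and $\lambda_j\asymp j^{-\beta}$. The target satisfies $\lambda_j\langle\theta^*,u_j\rangle^2\le j^{-\alpha}$, that is,

$$w_0\in\Theta:=\{w:\ |\langle w,u_j\rangle|\le j^{-\alpha/2}\text{ for all }j\}.$$

We set $s=(\alpha-1)/\beta$ and $\bar s=\min\{s,1\}$.

**SignSGD in a basis.** For an orthonormal basis $Q=(q_i)$, let $h_i=H^{1/2}q_i$, $\sigma_i=\|h_i\|$ and $e_i=h_i/\sigma_i$. With independent standard Gaussian vectors $z_k$, the iteration is

$$w_{k+1}=w_k-\eta_k\,\zeta(\sqrt{B_k}\,w_k+z_k),\qquad \zeta(x)=\sum_i h_i\,\mathrm{sgn}\langle e_i,x\rangle. \tag{1}$$

We call $Q$ *admissible* if its $\ell_\infty$-smoothness constant

$$L_Q=\sup\Big\{\Big\|\sum_i x_ih_i\Big\|^2:\ x\text{ finitely supported},\ \|x\|_\infty\le1\Big\}$$

is finite. This is automatic for $d<\infty$. For $d=\infty$ it makes the series in (1) converge, and we take (1) as the definition of the algorithm.

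**Tuned risk.** A schedule is a deterministic sequence of rates $\eta_k\ge0$ and integer batch sizes $B_k\ge1$, for $0\le k<K$, with $\sum_kB_k\le D$. Define

$$\mathcal E^{\rm all}_Q(D)=\inf_{\rm schedules}\ \sup_{w_0\in\Theta}\ \mathbb E\,\mathcal L(\theta_K).$$

Let $\mathcal E^{\rm const}_Q(D)$ be the same infimum over constant learning rates with $B=1$.

## 3 Scaling Laws of SignSGD over All Bases

Our main theorem identifies every exponent that a basis can produce.

**Theorem 3.1** (Range of data-scaling exponents). *Let $d=\infty$ and set*

$$\rho_-=\frac{\bar s}{\bar s+2},\qquad \rho_+=\frac{s\beta}{s\beta+1}.$$

1. *Every admissible basis satisfies $D^{-\rho_+}\lesssim\mathcal E^{\rm all}_Q(D)\le\mathcal E^{\rm const}_Q(D)\le D^{-\rho_-+o(1)}$.*
2. *For every $\rho\in[\rho_-,\rho_+]$, there is an admissible basis, independent of $D$, for which both $\mathcal E^{\rm all}_Q(D)$ and $\mathcal E^{\rm const}_Q(D)$ equal $D^{-\rho+o(1)}$.*
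3. *The basis for $\rho_+$ can be chosen independently of $\alpha$. The basis for $\rho_-$ can be chosen so that $H$ is block-diagonal with finite blocks.*

The second theorem determines how many parameters are needed to beat the eigenbasis. Let $\nu_Q=\mathbb E\|\zeta(z)\|^2$. Let $\mathcal E^{\rm scal}_Q(D)$ be the risk tuned over constant pairs $(\eta,B)$ with

$$\eta^2B\,\nu_Q\le1/16,\qquad B\le D^{(2s-1)/(2s+1)}. \tag{2}$$

In the eigenbasis $\nu_Q=\mathrm{tr}\,H$, so the first condition is the scaling-regime condition $\eta\sqrt B\lesssim1$ of Li et al. (2026).

**Theorem 3.2** (Best basis at a given model size). *Let $\beta>2$, $s\ge1/2$ and $d_0=D^{2/(2\alpha+\beta-2)}$. For $D\ge C$ and $Cd_0\le d<\infty$, the eigenbasis has $\mathcal E^{\rm scal}_Q(D)\asymp D^{-2s/(2s+1)}$, whereas*

$$\inf_Q\mathcal E^{\rm scal}_Q(D)\ \asymp\ (D\sqrt d)^{-\frac{2(\alpha-1)}{2\alpha+\beta-1}}+D^{-\frac{\alpha-1}{\alpha}}.$$

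These hypotheses include the regime $\alpha\ge\beta>2$ of the main theorem of Li et al. (2026). The two theorems have three consequences.

- **The eigenbasis is not optimal.** For $\beta>2$, the exponent $\rho_+$ exceeds $2s/(2s+1)$. Learning-rate decay can close this gap when $s\ge\frac12-\frac1\beta$ (Wang et al., 2026). On harder tasks, a constant rate in our basis also beats their optimal exponent $2s$ for stable schedules.
- **Block-diagonal structure is not sufficient.** The exponent $\rho_-$ is always below the constant-step SGD exponent $s/(s+1)$. It never exceeds $1/3$, however easy the task is.
- **Spare parameters substitute for data.** The eigenbasis learns about $d_0$ features and is optimal up to constants only when $d\asymp d_0$. Beyond that, quadrupling $d$ is worth doubling $D$, until the minimax rate is reached at $d\asymp D^{(\beta-1)/\alpha}$.

For example, $\alpha=\beta=4$ gives these constant-step exponents:

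| SignSGD, worst basis | SGD | SignSGD, eigenbasis | SignSGD, best basis |
|---|---|---|---|
| $3/11$ | $3/7$ | $3/5$ | $3/4$ |

### 3.1 Proof intuition

**A budget for learning speeds.** Near the optimum, the drift of (1) is governed by

$$A=\sum_i h_ih_i^\top/\sigma_i,$$

which is the preconditioned Hessian of Xiao et al. (2025) in symmetric form. For finite $d$, the matrix $H^{-1/2}A^2H^{-1/2}$ has entries $\langle e_i,e_{i'}\rangle$ in the basis $Q$. Taking its trace gives

$$\sum_j\|Au_j\|^2/\lambda_j=d. \tag{3}$$

The eigenbasis spends one unit of this budget on each feature, including features that will never be learned.

**Spreading.** A feature shared evenly among $m$ coordinates is learned at speed $\sqrt{m\lambda_j}$. The same effect underlies the fan-in scaling of Adam's learning rate (Yang et al., 2021). A rotation can arrange it by borrowing $m-1$ nearly flat directions. Those directions must eventually be learned too, so Theorem 3.1 uses a recursive construction.

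**Shielding.** A weak feature that shares two coordinates with a strong feature inherits its noise level and loses the speed-up. An uneven split also transfers error from the strong feature to the weak one. This causes the saturation at $\bar s=1$.

# Appendix

## A Analysis of SignSGD Dynamics in an Arbitrary Basis

### A.1 Preliminaries

Write $L=L_Q$, $\Lambda=\|A\|$ and $R^2=\sum_{j\ge1}j^{-\alpha}$. For a schedule, put

$$t=\sum_k\eta_k\sqrt{B_k},\qquad V=\sum_k\eta_k^2,\qquad\text{so that}\quad t^2\le DV.$$

If $L<\infty$, then $\sum_ix_ih_i$ converges whenever $\|x\|_\infty\le1$. Otherwise, infinitely many disjoint partial sums would have norms bounded below, and adding them with random signs would contradict $L<\infty$.

Since $\sum_ih_ih_i^\top=H$ and $\sigma_i\le1$, we have $A\succeq H$. Also $\|v\|_A^2\le\|v\|\sum_i|\langle h_i,v\rangle|$, which gives $1\le\Lambda\le\sqrt L$. If a subset of the basis spans a set of eigenvectors, then (1) restricts to that span. The constants $L$ of such parts add.

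Let $c_0=\sqrt{2/\pi}$ and $\psi(y)=c_0\int_0^ye^{-u^2/2}du$. The mean step is

$$b(x)=\mathbb E\,\zeta(x+z)=\sum_ih_i\,\psi(\langle e_i,x\rangle).$$

By the mean value theorem,

$$b(x)-b(x')=\mathcal A(x-x'),\qquad \mathcal A=\sum_i\mu_ih_ih_i^\top/\sigma_i,\qquad 0\le\mu_i\le c_0. \tag{4}$$

Here $\mu_i\ge\psi'(r)$ if $\|x\|,\|x'\|\le r$. Put $b_k=b(\sqrt{B_k}w_k)$, so that $\langle w_k,b_k\rangle\ge0$. Expanding the square in (1) gives

$$\mathbb E\|w_K\|^2+2\sum_{k<K}\eta_k\,\mathbb E\langle w_k,b_k\rangle\le\|w_0\|^2+LV. \tag{5}$$

### A.2 Bounds valid in every basis

**Lemma A.1** (Statistical limit). *We have $\mathcal E^{\rm all}_Q(D)\gtrsim\min\{d,D^{1/\alpha}\}/D$.*

*Proof.* The predictor $w_K-w_0$ is a function of the observations $w_0+z_k/\sqrt{B_k}$. We use the standard hypercube prior: the first $\min\{d,\lfloor D^{1/\alpha}\rfloor\}$ eigen-coordinates of $w_0$ are independent and uniform on $\pm D^{-1/2}$, and the rest vanish. Each has a Gaussian sufficient statistic of variance at least $1/D$, and hence Bayes risk at least $c/D$. ∎

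For $B=1$ and constant $\eta$, define the *mean trajectory* by $\bar w_0=w_0$ and $\bar w_{k+1}=\bar w_k-\eta b(\bar w_k)$. Put $\mathcal K(T)=\langle w_0,(I+TA)^{-1}w_0\rangle$.

**Lemma A.2** (Signal and noise). *Let $B=1$, $\eta\sqrt L\le1$ and $w_0\in\Theta$.*

*(a) The map $x\mapsto x-\eta b(x)$ is nonexpansive, and $\mathbb E\|w_K-\bar w_K\|^2\le L\eta^2K$.*

*(b) If $0<p\le1$ and $\mathcal K(T)\le\Omega(1+T)^{-p}$ for all $T\ge0$, then $\|\bar w_K\|^2\lesssim\Omega(1+t)^{-p}$.*

*Proof.* (a) In (4) we have $0\preceq\eta\mathcal A\preceq I$. Each step adds a conditionally centered error with second moment at most $\eta^2L$.

(b) Equation (4) with $x'=0$ gives

$$\|\bar w_{k+1}\|^2\le\|\bar w_k\|^2-\eta\psi'(R)\|\bar w_k\|_A^2. \tag{6}$$

Let $\tau=c_0\eta$ and $Gy=\sum_i\sqrt{\sigma_i}\,y_ie_i$, so that $GG^\top=A$. Since $|y-\psi(y)/c_0|\le|y|\min\{1,y^2\}$,

$$\bar w_{k+1}=(I-\tau A)\bar w_k+\tau Gr_k,\qquad \|r_k\|\le\min\{1,\|\bar w_k\|^2\}\,\|\bar w_k\|_A.$$

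Set $k_{-1}=0$ and $k_l=2^l\lceil1/\tau\rceil$ for $l\ge0$. Define

$$x_l=\|\bar w_{k_l}\|,\qquad \varrho_l^2=\tau\sum_{k_{l-1}\le k<k_l}\|r_k\|^2.$$

By (6), $\sum_l\varrho_l^2\lesssim1$ and $\varrho_l\lesssim x_{l-1}^3$.

The linear map from $(r_k)_{k_{i-1}\le k<k_i}$ to its contribution to $\bar w_{k_l}$ has squared norm

$$\Big\|\tau^2\sum_{k_{i-1}\le k<k_i}A(I-\tau A)^{2(k_l-1-k)}\Big\|\le\tau\,2^{i-l}.$$

For $i=l$ this follows by summing a geometric series. For $i<l$ it follows from $u(1-u)^{k_l}\le1/k_l$ on $[0,1]$. Using also $(1-u)^{2k}\le(1+ku)^{-1}$, we obtain

$$x_l\le\sqrt{\mathcal K(2^l)}+\sum_{i=0}^l2^{(i-l)/2}\varrho_i. \tag{7}$$

Because $A\succeq H$,

$$\mathcal K(T)\le\sum_j\frac{j^{-\alpha}}{1+T\lambda_j}\lesssim(1+T)^{-p_0}, \tag{8}$$

where $p_0=\bar s$ if $s\ne1$, and $p_0\in(0,1)$ is arbitrary but fixed if $s=1$. Young's convolution inequality in (7) now gives $\sum_lx_l^2\lesssim1$.

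Finally, put $y_l=2^{pl/2}x_l$. As $p\le1$, (7) implies

$$y_l\le\sqrt\Omega+C\sum_{i=-1}^{l-1}x_i^2y_i,\qquad y_{-1}\le\sqrt\Omega.$$

Grönwall's inequality gives $y_l\lesssim\sqrt\Omega$. Monotonicity of $\|\bar w_k\|$ covers the remaining steps. ∎

**Lemma A.3** (Slow directions). *For any schedule, if $LV\le\|w_0\|^2$ and $t\|w_0\|_A^2\le\|w_0\|^2/4$, then $\mathbb E\|w_K\|^2\ge\|w_0\|^2/4$.*

*Proof.* Cauchy–Schwarz and $\psi(y)^2\le y\psi(y)$ give

$$\langle w_0,b_k\rangle^2\le\|w_0\|_A^2\sqrt{B_k}\,\langle w_k,b_k\rangle.$$

Take square roots, sum with weights $\eta_k$, and apply Cauchy–Schwarz and (5):

$$\|w_0\|^2-\mathbb E\langle w_0,w_K\rangle\le\|w_0\|_A\sqrt{t(\|w_0\|^2+LV)/2}\le\|w_0\|^2/2.$$

Thus $\|\mathbb Ew_K\|\ge\|w_0\|/2$. ∎

## B Derivation of the Range of Exponents

### B.1 A basis that spreads every feature

Let $\mathcal I\subseteq\mathbb N$ contain all odd numbers and all multiples of 8. Fix $\gamma\in[1/2,\beta/2]$. We construct an orthonormal basis of the closed span of $(u_j)_{j\in\mathcal I}$.

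**Spare vectors.** Let $M_1\ge8$ be a large power of two, let $M_{l+1}=2^{M_l}$, and put $Z=\{M_1,M_2,\dots\}$. Partition $Z$ into infinitely many infinite chains. For a chain $j_1<j_2<\cdots$, define

$$v_r=\sum_{i\ge r}2^{-(i-r+1)/2}u_{j_i}=\frac{u_{j_r}+v_{r+1}}{\sqrt2},\qquad \tilde u_{j_r}=\frac{u_{j_r}-v_{r+1}}{\sqrt2}.$$

By induction, $v_1,\tilde u_{j_1},\dots,\tilde u_{j_r}$ is an orthonormal basis of $\mathrm{span}(u_{j_1},\dots,u_{j_r},v_{r+1})$. Hence $v_1,\tilde u_{j_1},\tilde u_{j_2},\dots$ is an orthonormal basis for the whole chain. We call $v_1$ its *spare vector*.

Put $\tilde u_j=u_j$ for $j\notin Z$. Order the spare vectors by their smallest index. The $i$-th one is then supported on indices at least $M_i\ge4^i$.

**Blocks.** Prescribe the speeds

$$\bar a_j=\begin{cases}j^{-1/2}/\log_2(2j),& j\text{ odd},\\ j^{-\gamma}/\log_2(2j),& j\text{ even},\ j\notin Z,\\ 1/l,& j=M_l.\end{cases}$$

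Let $m_j$ be the least power of two that is at least $\max\{2,\bar a_j^2/\lambda_j\}$. Then $m_j\lesssim j^\beta$.

Go through $j\in\mathcal I$ in increasing order, and group $\tilde u_j$ with the next $m_j-1$ spare vectors. Rotate this group by a normalized Hadamard matrix that gives $\tilde u_j$ the coefficient $m_j^{-1/2}$ in every new vector. The result is *block $j$*. Every spare vector is used, so the blocks form an orthonormal basis.

The index $j$ has rank at least $j/2$ in $\mathcal I$. Therefore the $m_j$ vectors of block $j$ satisfy

$$h_{j,i}=\frac{a_j}{m_j}(u_j+\chi_{j,i}),\qquad a_j=\langle\tilde u_j,u_j\rangle\sqrt{m_j\lambda_j}\asymp\max\{\bar a_j,\sqrt{\lambda_j}\}, \tag{9}$$

where $\chi_{j,i}$ is supported on $Z\cap[2^j,\infty)$ and

$$\|\chi_{j,i}\|\le\epsilon_j:=Cj^\beta\max\{2^j,M_1\}^{-\beta/2}.$$

This constant $C$ is independent of $M_1$, so we can choose $M_1$ with $\sum_j\epsilon_j\le1/2$. The basis is admissible because

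$$\sqrt L\le\Big(\sum_ja_j^2\Big)^{1/2}+\sum_ja_j\epsilon_j<\infty.$$

**Lemma B.1** (Signal learning). *For small $\eta$, the mean trajectory in this basis satisfies $\|\bar w_K\|^2\le t^{-(\alpha-1)/\gamma+o(1)}$ as $t\to\infty$, uniformly over $\Theta$.*

*Proof.* By (4), $\bar w_{k+1}=(I-\eta\mathcal A_k)\bar w_k$, with weights $\mu_{i,k}\in[\psi'(R),c_0]$.

Let $T=t^P$ for a large fixed $P$. Obtain $h^0_{j,i}$ from (9) by deleting the components of $\chi_{j,i}$ with index above $T$. Keeping the weights and denominators unchanged, define $\mathcal A_k^0=\sum_i\mu_{i,k}h_i^0h_i^{0\top}/\sigma_i$. Then

$$\|\mathcal A_k-\mathcal A_k^0\|\le2\sum_i\|h_i-h_i^0\|\lesssim\sum_jm_j\max\{2^j,T\}^{-\beta/2}\lesssim T^{-\beta/4}.$$

Both $I-\eta\mathcal A_k$ and $I-\eta\mathcal A_k^0$ are nonexpansive. Replacing one by the other at every step therefore changes $\bar w_K$ by $O(tT^{-\beta/4})$.

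Let $S=\{j\in\mathcal I:2^j\le T\}\cup(Z\cap[1,T])$. Each $u_j$ with $j\in\mathcal I\setminus S$ is an eigenvector of every $\mathcal A_k^0$, with eigenvalue at least $ca_j$. The span of $(u_j)_{j\in S}$ is also invariant. For $x$ in this span, (9) and the inequality $(u+v)^2\ge u^2/2-v^2$ give

$$\langle x,\mathcal A_k^0x\rangle\ge c\Big(\min_{j\in S}a_j\Big)\sum_{j\in S}\Big(\frac{\langle x,u_j\rangle^2}{2}-\epsilon_j^2\|x\|^2\Big)\gtrsim\frac{\|x\|^2}{(\log T)^\beta}.$$

Consequently,

$$\|\bar w_K\|^2\lesssim t^2T^{-\beta/2}+e^{-ct/(\log T)^\beta}+\sum_{j\in\mathcal I}j^{-\alpha}e^{-cta_j}.$$

The claim follows from $a_j\gtrsim j^{-\gamma}/\log(2j)$ once $P$ is large. ∎

**Lemma B.2** (Noise that no schedule removes). *Suppose an admissible basis contains the blocks (9). For $w_0=0$ and any schedule,*

$$\mathbb E\|w_K\|^2\gtrsim\min\{V,1\}/\log(2D).$$

*Proof.* Fix an odd $j$ and put $y_k=\langle u_j,w_k\rangle$. Only block $j$ moves this coordinate:

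$$y_{k+1}=y_k-\frac{\eta_ka_j}{m_j}\sum_i\mathrm{sgn}\big(\langle u_j,z_k\rangle+X_{k,i}\big),$$

$$X_{k,i}=\sqrt{B_k}\,\big(y_k+\langle\chi_{j,i},w_k\rangle\big)+\langle\chi_{j,i},z_k\rangle.$$

Since $\sum_k\eta_k\le\sqrt{DV}$, we have $|y_k|\le a_j\sqrt{DV}$ and $\|w_k\|\le\sqrt{LDV}$. Hence $\mathbb E|X_{k,i}|\lesssim j^{-1/2}D(1+\sqrt V)$.

The variable $X_{k,i}$ is independent of $\langle u_j,z_k\rangle$. It therefore changes the sign with probability at most $\mathbb E|X_{k,i}|$. Khintchine's inequality for the independent signs of $\langle u_j,z_k\rangle$ gives

$$\mathbb E|y_K|\ge a_j\sqrt V\,\big(3^{-1/2}-Cj^{-1/2}D^{3/2}(1+\sqrt V)\big).$$

This is at least $a_j\sqrt V/2$ for $j\ge j_0:=C'D^3(1+V)$. The sum of $a_j^2$ over odd $j\ge j_0$ is at least $c/\log j_0$. ∎

### B.2 Shielded blocks

Fix $\kappa\in[0,1)$. For each sufficiently large $l$, put

$$n=2^l,\qquad g=8l\lceil n^\kappa\rceil+2<n.$$

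If $s\le1$, let $J$ consist of all $j\in[n,2n)$ with $j\equiv6\pmod 8$. If $s>1$, let $J$ consist of one such index. The sets $\{g\}\cup J$ are disjoint for different $l$.

Put $v=|J|^{-1/2}\sum_{j\in J}u_j$ and $\tilde v=H^{1/2}v/\|H^{1/2}v\|$. The $l$-th *shielded block* consists of

$$q_1=(3u_g+4\tilde v)/5,\qquad q_2=(4u_g-3\tilde v)/5,$$

together with an orthonormal basis of the complement of $\tilde v$ in $\mathrm{span}(u_j)_{j\in J}$. Its smoothness constant is $O(\lambda_g+n\lambda_n)$, which is summable over $l$.

Define the speed $r_l=\lambda_n/\sqrt{\lambda_g}$, and define a loss level $\ell_l$ and an exponent $p(\kappa)$ by

$$(\ell_l,\ p(\kappa))=\begin{cases}\Big(n^{1-\alpha},\ \dfrac{s}{1-\kappa/2}\Big),&s\le1,\\[3mm] \Big(\dfrac{g^{-\alpha}\lambda_n}{\lambda_g},\ \dfrac{\beta+\kappa(\alpha-\beta)}{\beta(1-\kappa/2)}\Big),&s>1.\end{cases}$$

The function $p(\kappa)$ starts at $\bar s$ and takes every value in $[\bar s,2s)$. Comparing powers of $n$ gives

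$$l^{-C}\le\ell_l/r_l^{p(\kappa)}\le l^C,\qquad |J|n^{-\alpha}+g^{-\alpha}\lambda_n/\lambda_g\le l^C\ell_l. \tag{10}$$

**Lemma B.3.** *Suppose an admissible basis contains these blocks, and let $p=p(\kappa)<2s$.*

*(a) For any schedule with $r_lt\le c$ and $LV\le c\ell_l$, some $w_0\in\Theta$ has $\mathbb E\|w_K\|^2\gtrsim\ell_l$.*

*(b) If $\kappa>0$ and $\eta\sqrt L\le1$, these blocks contribute at most $t^{-p+o(1)}$ to $\|\bar w_K\|^2$, uniformly over $\Theta$.*

*Proof.* (a) *Case $s\le1$.* Only $h_1$ and $h_2$ have a component along $v$, and $\sigma_1,\sigma_2\asymp\sqrt{\lambda_g}$. Hence $\|v\|_A^2\lesssim r_l$. Apply Lemma A.3 to $w_0=(2n)^{-\alpha/2}\sum_{j\in J}u_j$.

*Case $s>1$.* Write $J=\{j\}$, $\varepsilon=\sqrt{\lambda_j/\lambda_g}\le1$ and $\omega=g^{-\alpha/2}$. Take $w_0=\omega u_g$ and put $Y_k=\langle7u_j-\varepsilon u_g,w_k\rangle$, so that $|Y_0|=\varepsilon\omega$. If $\xi_1,\xi_2$ are the two signs used by this block at step $k$, then

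$$Y_{k+1}=Y_k-5\eta_k\sqrt{\lambda_j}\,(\xi_1-\xi_2).$$

The vectors $e_1,e_2$ are the normalizations of $u_g+\frac43\varepsilon u_j$ and $u_g-\frac34\varepsilon u_j$. Thus

$$|\langle e_1-e_2,w_k\rangle|\lesssim\varepsilon|\langle u_j,w_k\rangle|+\varepsilon^2|\langle u_g,w_k\rangle|\lesssim\varepsilon\big(|Y_k|+\varepsilon\|w_k\|\big).$$

The conditional drift of $Y_k$ is therefore at most $C\eta_k\sqrt{B_k}\,r_l(|Y_k|+\varepsilon\|w_k\|)$ in absolute value.

Since $LV\le\omega^2$, (5) gives $\mathbb E\|w_k\|\le2\omega$. The martingale part of $Y$ has $L^2$ norm at most $10\sqrt{\lambda_jV}\le10\varepsilon\omega$. So $M=\max_k\mathbb E|Y_k|$ obeys

$$M\le11\varepsilon\omega+Cr_lt(M+2\varepsilon\omega).$$

For small $r_lt$, this gives $M\lesssim\varepsilon\omega$ and then $|\mathbb EY_K-Y_0|\le\varepsilon\omega/2$. Hence $\mathbb E\|w_K\|^2\gtrsim\varepsilon^2\omega^2\asymp\ell_l$.

(b) On block $l$ we have $A\succeq H/\sqrt{\lambda_g}\succeq cr_lI$. Let $p'=\min\{p,1\}$. The projection of $w_0$ onto this block satisfies the hypothesis of Lemma A.2(b), with exponent $p'$ and

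$$\Omega\lesssim g^{-\alpha}\lambda_g^{-p'/2}+|J|n^{-\alpha}r_l^{-p'}\lesssim l^Cr_l^{p-p'}.$$

For $p\ge1$, the last inequality follows from (10). For $p<1$, the first summand is bounded because $p<2s$, and (10) handles the second.

Apply Lemma A.2(b) over the first half of the run, and (6) over the second half. The block contributes at most

$$Cl^Ct^{-p}(r_lt)^{p-p'}e^{-cr_lt}\lesssim l^Ct^{-p}.$$

Sum this over $l\le C'\log t$. Because $\kappa>0$, the remaining blocks have total initial squared error at most $t^{-p}$ when $C'$ is large. ∎

### B.3 Proof of Theorem 3.1

**Part 1.** The lower bound is Lemma A.1. Lemma A.2 and (8), with $K=D$, give

$$\mathbb E\|w_K\|^2\lesssim t^{-p_0}+Lt^2/D.$$

For $D\ge L$, the choice $t=(D/L)^{1/(p_0+2)}$ satisfies $\eta\sqrt L\le1$ and gives risk $O((L/D)^{p_0/(p_0+2)})$. The exponent equals $\rho_-$ if $s\ne1$, and can be made arbitrarily close to it if $s=1$.

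**Part 2.** Write $\rho=p/(p+2)$ with $p\in[\bar s,2(\alpha-1)]$, and choose the basis as follows.

- If $p\ge2s$, use Appendix B.1 with $\mathcal I=\mathbb N$ and $\gamma=(\alpha-1)/p$.
- If $p<2s$, use shielded blocks with $p(\kappa)=p$. On the remaining indices, use Appendix B.1 with $\gamma=1/2$.

*Upper bound.* In both cases $\|\bar w_K\|^2\le t^{-p+o(1)}$. This follows from Lemmas B.1 and B.3(b), or from Lemma A.2(b) and (8) when $\kappa=0$. Lemma A.2(a), with $K=D$ and $t=T:=D^{1/(p+2)}$, gives $\mathcal E^{\rm const}_Q(D)\le D^{-\rho+o(1)}$.

*Lower bound.* Fix $\delta>0$ and any schedule. If $V\ge D^{-\rho-\delta}$, Lemma B.2 gives risk at least $D^{-\rho-\delta-o(1)}$. Otherwise,

$$t\le\sqrt{DV}\le T,\qquad V\le T^{-p}D^{-\delta}.$$

If $p<2s$, take the first $l$ with $r_lT\le c$. Then $r_l\asymp1/T$ and $\ell_l=T^{-p+o(1)}$, so Lemma B.3(a) applies for large $D$.

If $p\ge2s$, take $n=\lceil CT^{1/\gamma}\rceil$ with $C$ large. Let $w_0=(2n)^{-\alpha/2}\sum_ju_j$, summed over $j\in[n,2n)$ with $j\equiv6\pmod8$. By (9), $\|w_0\|_A^2\lesssim n^{-\gamma}\|w_0\|^2$. Also $\|w_0\|^2\asymp T^{-p}$, so Lemma A.3 applies for large $D$.

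In either case the risk is at least $T^{-p-o(1)}=D^{-\rho-o(1)}$. Letting $\delta\to0$ proves the lower bound on $\mathcal E^{\rm all}_Q$.

**Part 3.** The basis for $\rho_+$ has $\mathcal I=\mathbb N$ and $\gamma=1/2$, so it does not involve $\alpha$.

For $\rho_-$, modify Appendix B.1 by using the eigenvectors $(u_j)_{j\in Z}$ themselves as spare vectors and forming blocks only for $j\in\mathcal I\setminus Z$. Every block now spans finitely many eigenvectors. Formula (9), admissibility, and the proofs of Lemmas B.2 and B.3(a) are unchanged, so the lower bound persists. Part 1 supplies the upper bound. ∎

## C Scaling Analysis in Model Size

We now prove Theorem 3.2. Put $n_*=(D^2d)^{1/(2\alpha+\beta-1)}$. Then $n_*\ge d_0$, and $d/n_*$ is a positive power of $d/d_0$, so it is large. The claimed optimal rate is $\min\{n_*,D^{1/\alpha}\}^{1-\alpha}$.

### C.1 Upper bounds

We take $B=1$ and $K=D$.

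**Scalar blocks.** If $u_j$ is a basis vector, its coordinate follows $y'=y-h\,\mathrm{sgn}(y+z)$ with $h=\eta\sqrt{\lambda_j}$. Let $U(y)=\cosh y-1$. Since $\psi(y)\sinh y\ge cU(y)$, for small $h$ we have

$$\mathbb E[U(y')\mid y]=U(y)\cosh h+\cosh h-1-\psi(y)\sinh y\sinh h\le(1-ch/2)U(y)+h^2.$$

As $|y_0|\le1$, iteration yields

$$\mathbb Ey_K^2\lesssim j^{-\alpha}e^{-ct\sqrt{\lambda_j}}+\eta\sqrt{\lambda_j}. \tag{11}$$

For the eigenbasis, take $\eta=d_0^{1-\alpha}$, so that $t=d_0^{\beta/2}$. Summing (11) and using $\beta>2$ gives risk $O(d_0^{1-\alpha})=O(D^{-2s/(2s+1)})$.

**The improved basis.** Set

$$n=\lceil\min\{n_*,D^{1/\alpha}\}\rceil,\qquad a=c\min\{\sqrt d\,n^{-(\beta+1)/2},\,1/n\},\qquad \eta=\frac1{aD}.$$

Then $t=1/a$ and $\eta\lesssim n^{1-\alpha}$. For $j\le n$, let $\bar a_j=a(n/j)^{1/4}$, and let $m_j$ be the least power of two that is at least $\max\{1,\bar a_j^2/\lambda_j\}$. For small $c$,

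$$\sum_{j\le n}(m_j-1)\le d/4,\qquad m_j\lesssim d/n.$$

Group $u_j$ with $m_j-1$ unused eigenvectors of index above $d/2$, and apply the Hadamard rotation of Appendix B.1. Keep all other eigenvectors as basis vectors.

A block with $m_j>1$ has smoothness constant at most $m_j\lambda_j\le2\bar a_j^2$. Hence $\nu_Q\le L\lesssim1$, and (2) holds for large $D$.

The added eigenvalues in such a block sum to $O((d/n)d^{-\beta})=O(\lambda_j)$. So $\langle e_{j,i},u_j\rangle$ equals a number $\pi_j\in[c,1]$ that does not depend on $i$. The other Hadamard columns sum to zero, which gives the exact identity

$$b(yu_j)=\sqrt{m_j\lambda_j}\,\psi(\pi_jy)\,u_j.$$

A mean trajectory started on this line therefore contracts by $e^{-ct\bar a_j}$. By nonexpansiveness, the initial error on the added eigenvectors changes the trajectory by at most its own norm.

Apply Lemma A.2(a) to these blocks and (11) to the scalar blocks. The result is

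$$\mathbb E\|w_K\|^2\lesssim\sum_{j\le n}j^{-\alpha}e^{-c(n/j)^{1/4}}+\sum_{j>n}j^{-\alpha}+\eta+\eta^2D\sum_{j\le n}\bar a_j^2\lesssim n^{1-\alpha}+\eta+\frac nD\lesssim n^{1-\alpha}.$$

### C.2 Lower bounds

Lemma A.3 is too weak here, because it counts noise that the dynamics later forgets. We instead compare two runs driven by the same noise.

Write $\nu(x)=\mathbb E\|\zeta(x+z)\|^2$ and $\nu=\nu(0)$. The identity $\mathbb E[\zeta(z)\langle v,z\rangle]=c_0Av$ gives $c_0\Lambda\le\sqrt\nu$. Since $\|\zeta\|^2$ is even, a Gaussian change of measure gives

$$\nu(x)=e^{-\|x\|^2/2}\,\mathbb E\big[\|\zeta(z)\|^2\cosh\langle x,z\rangle\big]\ge\nu\,(1-\|x\|^2/2). \tag{12}$$

**Lemma C.1** (Sign disagreements). *If $\|x\|,\|x'\|\le1$, then $\nu(x)\lesssim\nu$ and*

$$\mathbb E\|\zeta(x+z)-\zeta(x'+z)\|^2\lesssim\sqrt{\Lambda\nu}\,\|x-x'\|_A.$$

*Proof.* Denote the two steps by $\zeta,\zeta'$, and let $F_i$ be the event that their $i$-th signs differ. Then

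$$\|\zeta-\zeta'\|^2\le2\sum_i\sigma_i\mathbf 1_{F_i}\big(|\langle e_i,\zeta\rangle|+|\langle e_i,\zeta'\rangle|\big).$$

Condition on the part of $z$ orthogonal to $e_i$, and let $y=\langle e_i,z\rangle$. The event $F_i$ confines $y$ to an interval of length $|\langle e_i,x-x'\rangle|$.

The function $f(y)=\langle e_i,\zeta\rangle$ is nondecreasing, since each of its summands is. Let $\varphi$ and $\bar\Phi$ be the Gaussian density and upper tail. Monotonicity gives $f(y)^2\,\bar\Phi(|y|)\le\int f^2\varphi$ for every $y$. The ratio $\varphi(y)/\sqrt{\bar\Phi(|y|)}$ is bounded, so

$$\mathbb E\big[\mathbf 1_{F_i}|\langle e_i,\zeta\rangle|\big]\lesssim|\langle e_i,x-x'\rangle|\sqrt{\mathbb E\langle e_i,\zeta\rangle^2}.$$

The same holds for $\zeta'$. Cauchy–Schwarz with weights $\sigma_i$ yields

$$\mathbb E\|\zeta-\zeta'\|^2\lesssim\|x-x'\|_A\sqrt\Lambda\,\big(\sqrt{\nu(x)}+\sqrt{\nu(x')}\big).$$

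Taking $x'=0$ and using $\Lambda\lesssim\sqrt\nu$ gives $(\sqrt{\nu(x)}-\sqrt\nu)^2\lesssim\sqrt\nu\,(\sqrt{\nu(x)}+\sqrt\nu)$. Hence $\nu(x)\lesssim\nu$, and both claims follow. ∎

**Lemma C.2** (Necessary learning speed). *There is $\delta_0>0$ with the following property. Suppose a constant schedule has $\eta^2B\nu\le1/16$ and achieves $\mathbb E\|w_K\|^2\le\mathcal E$ on all of $\Theta$, where $BD\mathcal E^2\le\delta_0$. Then every $v\in\Theta$ with $\|v\|^2\ge64\mathcal E$ satisfies $D\mathcal E\,\|v\|_A^2\gtrsim\|v\|^2$.*

*Proof.* Rescale by $x_k=\sqrt B\,w_k$, $h=\eta\sqrt B$ and $\epsilon=B\mathcal E$. Then

$$x_{k+1}=x_k-h\zeta(x_k+z_k),\qquad t=hK,\qquad K\epsilon^2\le\delta_0,\qquad \mathcal E\le\epsilon\le\sqrt{\delta_0}.$$

*Step 1: the step size is small.* We have $2c_0h\Lambda\le1/2$ and

$$\mathbb E\|x_{k+1}\|^2\ge(1-2c_0h\Lambda)\,\mathbb E\|x_k\|^2+h^2\,\mathbb E\nu(x_k).$$

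The choice $w_0=u_1$ gives $\mathcal E\ge e^{-4t\Lambda}$, so $t\Lambda\ge1$. Put $q=2c_0h\Lambda+h^2\nu/2$, which satisfies $1/K\le q<1$. Inserting (12) and iterating gives $\epsilon\ge h^2\nu/(2q)$. Since $\epsilon\le1/2$ and $c_0\Lambda\le\sqrt\nu$, we conclude that

$$h\sqrt\nu\le8\epsilon,\qquad h\le h\Lambda\lesssim\epsilon,\qquad t\lesssim D\mathcal E. \tag{13}$$

*Step 2: coupling.* Start one run at the multiple $x_0$ of $v$ with $\|x_0\|^2=64\epsilon$. Start another at $x_0'=0$, with the same noise. Both correspond to targets in $\Theta$. Put $\Delta_k=x_k-x_k'$. Let $\tau$ be the first time either run leaves the unit ball, capped at $K$.

Before $\tau$, each squared norm gains at most $Ch^2\nu$ per step in conditional expectation, by Lemma C.1. Thus

$$\mathbb P(\tau<K)\le64\epsilon+CKh^2\nu\lesssim\sqrt{\delta_0}.$$

For $k<\tau$, (4) and Lemma C.1 give

$$\begin{aligned}\mathbb E_k\|\Delta_{k+1}\|^2&\le\|\Delta_k\|^2-2ch\|\Delta_k\|_A^2+Ch^2\sqrt{\Lambda\nu}\,\|\Delta_k\|_A\\&\le\|\Delta_k\|^2-ch\|\Delta_k\|_A^2+C'h^3\Lambda\nu.\end{aligned}$$

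Summing and using (13), we obtain

$$\mathbb E\|\Delta_\tau\|^2+h\,\mathbb E\sum_{k<\tau}\|\Delta_k\|_A^2\lesssim\epsilon+K\epsilon^3\lesssim\epsilon. \tag{14}$$

Both runs end near zero. For small $\delta_0$, this implies

$$\mathbb E\|\Delta_\tau\|\le\mathbb E\|\Delta_K\|+\sqrt{\mathbb P(\tau<K)\,\mathbb E\|\Delta_\tau\|^2}\le4\sqrt\epsilon.$$

Therefore, by (4), Cauchy–Schwarz and (14),

$$32\epsilon\le\mathbb E\langle x_0,\Delta_0-\Delta_\tau\rangle\le\|x_0\|_A\,h\,\mathbb E\sum_{k<\tau}\|\Delta_k\|_A\lesssim\|x_0\|_A\sqrt{t\epsilon}.$$

Hence $t\|x_0\|_A^2\gtrsim\|x_0\|^2$, and (13) finishes the proof. ∎

**Proof of the lower bounds in Theorem 3.2.** Let $n=\lceil n_*\rceil$. Suppose that some basis and some pair satisfying (2) achieve $\mathbb E\|w_K\|^2\le\mathcal E:=\delta n^{1-\alpha}$ on $\Theta$, for a small constant $\delta$. Since $n\ge d_0$, condition (2) gives $BD\mathcal E^2\le\delta^2$.

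Consider the targets $v=(2n)^{-\alpha/2}\sum_{n<j\le2n}\pm u_j$, which satisfy $\|v\|^2\ge64\mathcal E$. Averaging over the signs and using (3), we find one with

$$\frac{\|v\|_A^2}{\|v\|^2}\le\frac1n\sum_{n<j\le2n}\langle u_j,Au_j\rangle\le\frac1n\Big(d\sum_{n<j\le2n}\lambda_j\Big)^{1/2}\lesssim\sqrt d\,n^{-(\beta+1)/2}.$$

Lemma C.2 now gives $1\lesssim\delta D\sqrt d\,n^{-(2\alpha+\beta-1)/2}\le\delta$, which is false for small $\delta$. Thus every basis has risk at least $cn_*^{1-\alpha}$. When $D^{1/\alpha}\le n_*$, Lemma A.1 supplies the second term of the theorem.

For the eigenbasis, repeat the argument with $n=\lceil d_0\rceil$. Here $A=H^{1/2}$, so the ratio above is $O(n^{-\beta/2})$. The contradiction becomes $1\lesssim\delta Dn^{1-\alpha-\beta/2}\le\delta$. ∎

## D Concluding Remarks

The spectrum and the target confine the data-scaling exponent of SignSGD to an explicit interval, and the basis can select any point of it. The doubled exponent of the diagonal model is neither a guarantee nor an upper limit.

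The results use the Gaussian, Hessian-aligned noise model and the worst case over a source class. The extremal bases are built from $H$, so they describe the limits of rotation and are not a practical optimizer. Whether the lower bound of Theorem 3.2 extends to $s<1/2$ or beyond condition (2) remains open.
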